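# AN EXACT ERROR FORMULA FOR THE DIRICHLET PROCESS POSTERIOR UNDER AN ARBITRARY PRIOR

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** The main theorem of Ferguson [9] says that a Dirichlet process prior with parameter $\alpha$ is updated by adding to $\alpha$ a unit mass at each observation. This rule may well be used by a statistician whose opinion is not exactly Dirichlet, and two questions then arise.

(I) For a given prior, how far is the true posterior from the one supplied by the rule?

(II) If the rule is nearly right, must the prior be nearly Dirichlet?

This paper answers both by an identity that holds for every prior. Ferguson's theorem is the case in which the error is zero.

Throughout, $(\mathscr X,\mathscr A)$ is a standard Borel space, $\alpha$ is a fixed finite, non-null, countably additive measure on it, and $\theta=\alpha(\mathscr X)$. We write $\mathscr D(\alpha)$ for the law of the Dirichlet process, and $\alpha_x=\alpha+\sum_1^n\delta_{x_i}$ for $x\in\mathscr X^n$. Let $P$ be a random probability measure with an *arbitrary* prior $\Pi$. Let $X=(X_1,\dots,X_n)$ be a sample from $P$, with marginal law $m_n$, and let $\Pi_X$ be the posterior. We measure discrepancy by $H=1-\rho^2$, where $\rho(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ is the Hellinger affinity. The mean error of the rule is

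$$\Delta_n=\mathscr E\,H(\Pi_X,\mathscr D(\alpha_X)).$$

In particular, $\Delta_0=H(\Pi,\mathscr D(\alpha))$. Put

$$\lambda_{n,k}=\frac{n(n-1)\cdots(n-k+1)}{(\theta+n)(\theta+n+1)\cdots(\theta+n+k-1)},\qquad c_k=k(k+\theta-1),$$

with $\lambda_{n,0}=1$, $\lambda_{n,\infty}=0$ and $c_\infty=\infty$.

Section 2 treats finite sample spaces. The main theorem, in Section 3, attaches to each prior a unique probability distribution $\nu$ on $\{0,1,\dots,\infty\}$ such that

$$\Delta_n=1-\sum_{k=0}^n\nu_k\lambda_{n,k}\qquad\text{for all }n\ge0. \tag{1}$$

It follows that $(\theta+n)\Delta_n$ increases to $I=\sum_{k\le\infty}c_k\nu_k\in[0,\infty]$, so that

$$\frac{\theta}{\theta+n}\,\Delta_0\ \le\ \Delta_n\ \le\ \frac{I}{\theta+n}. \tag{2}$$

Thus the error is $o(1/n)$ only if the prior is exactly $\mathscr D(\alpha)$. The constants in (2) cannot be improved. We also determine the priors for which $\Delta_n\to0$. If there are infinitely many points of $\alpha$-measure zero, then every $\nu$ occurs, and (1) describes all possible sequences of errors.

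In Section 4 the posterior is replaced by its mean. For every prior, $n^2$ times the expected discrepancy between the posterior mean and $\alpha_X/(\theta+n)$ converges to the same number $I$. Section 5 contains examples and bounds on Bayes risks.

Ferguson's theorem has been extended to other classes of priors by Antoniak [1], Doksum [8], and James, Lijoi and Prünster [12], among many others; see the survey [15]. Converses are also known. Regazzini [18] and Lo [16] characterize the Dirichlet process by linearity of the posterior mean, as Diaconis and Ylvisaker [6] do for conjugate priors in exponential families. Other characterizations are given in [11] and [13]. These assume an exact identity, whereas the converses below need only an approximate one and are quantitative.

On question (I), Blackwell and Dubins [3] prove merging under absolute continuity, without a rate. Catalano and Lavenant [4] obtain rates in a transport distance for Dirichlet and normalized generalized gamma priors. Their results hold for arbitrary data sequences. Ours hold for arbitrary priors, but are averages under $m_n$ and keep $\alpha$ fixed.

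The numbers $\lambda_{n,k}$ are not new. They are the eigenvalues of the Bernstein–Durrmeyer operator, whose approximation properties are studied by Berens and Xu [2] and Ditzian [7], and of the corresponding Gibbs sampler [5], [10]. The related orthogonal decomposition of $L^2(\mathscr D(\alpha))$ is due to Peccati [17]; see also Last and Picker [14]. For priors with a smooth density with respect to $\mathscr D(\alpha)$, the inequality $\theta\Delta_0\le I$ is Stannat's Poincaré inequality [20]. What is added here is that these eigenvalues give the posterior error exactly, even for priors singular to $\mathscr D(\alpha)$. In that case the sample may fall where the Dirichlet model says it cannot, and the decomposition of $L^2(\mathscr D(\alpha))$ does not apply.

**2. The Dirichlet distribution.** We first record four properties of the affinity. The first two are standard. For probability measures we write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

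i°. *On finite measures, $\rho$ is nondecreasing in each argument, and $\rho(t\mu,\mu')=t^{1/2}\rho(\mu,\mu')$. For probability measures, $1-\rho\le\|\mu-\mu'\|\le H^{1/2}$.*

ii°. *Passing to a sub-$\sigma$-field, or to images under a measurable map, cannot decrease $\rho$. Along an increasing directed family of sub-$\sigma$-fields that generates the whole $\sigma$-field, the affinities decrease to $\rho$.*

If $m$ is a measure and $K$ a probability kernel, let $m\otimes K$ denote $m(dx)K_x(dy)$.

iii°. *For probability kernels $K,L$ between standard Borel spaces and a probability measure $m$,*

$$\int\rho^2(K_x,L_x)\,m(dx)=\max_{m'}\rho^2(m\otimes K,\,m'\otimes L),$$

*the maximum being over probability measures $m'$. If the common value $a$ is positive, it is attained at $m'(dx)=a^{-1}\rho^2(K_x,L_x)\,m(dx)$.*

This is a form of Sibson's identity [19]. It follows from $\rho(m\otimes K,m'\otimes L)=\int\rho(K_x,L_x)\sqrt{dm\,dm'}$ and the Schwarz inequality.

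iv°. *For probability measures $\mu,\mu'$ and bounded measurable $Z$,*

$$\Big|\int Z\,d\mu-\int Z\,d\mu'\Big|\le H(\mu,\mu')^{1/2}\Big[\Big(\int Z^2d\mu\Big)^{1/2}+\Big(\int Z^2d\mu'\Big)^{1/2}\Big].$$

Indeed, let $f^2$ and $g^2$ be the densities, with $f,g\ge0$. The difference equals $\int Zf(f-\rho g)-\int Zg(g-\rho f)$, and $\int(f-\rho g)^2=\int(g-\rho f)^2=H$.

We also need two facts about $\lambda_{n,k}$. Direct division gives, for $n\ge1$ and finite $k$,

$$\lambda_{n-1,k}=(1-c_k/c_n)\,\lambda_{n,k}. \tag{3}$$

Since $\sum_{j<k}(\theta+2j)=c_k$, we have for $k\le n$ and $n\ge1$

$$\frac1{\lambda_{n,k}}=\prod_{j=0}^{k-1}\Big(1+\frac{\theta+2j}{n-j}\Big)\ge1+\frac{c_k}{n}. \tag{4}$$

For the rest of this section $\mathscr X$ is finite, and $P$ is a vector $p$ in the simplex. It is essential to allow some of the masses $\alpha_i$ to be zero. Let $S_0=\{i:\alpha_i>0\}$. For $S\supset S_0$, let $F_S$ be the face on which $p_i>0$ exactly for $i\in S$. Let $\sigma_S$ be the measure on $F_S$ with density $\prod_{i\in S}p_i^{\alpha_i-1}$ relative to Lebesgue measure, or the unit mass if $S$ is a single point. This measure is infinite unless $S=S_0$.

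Write $p^x=p_{x_1}\cdots p_{x_n}$, and let $\mathscr X^n_S$ be the set of $x\in\mathscr X^n$ with $S_0\cup\{x_1,\dots,x_n\}=S$. For $x\in\mathscr X_S^n$,

$$B(x)=\int p^x\,d\sigma_S<\infty,\qquad \mathscr D(\alpha_x)=\frac{p^x\,\sigma_S}{B(x)}. \tag{5}$$

Fix $S$ and put $R=S\setminus S_0$. Let $V_k\subset L^2(\sigma_S)$ be the span of the $p^x$ with $x\in\mathscr X^k_S$, and let $V_{-1}=\{0\}$. Since $\sum_{i\in S}p_i=1$, the space $V_k$ consists of the polynomials of degree at most $k$ that contain the factor $\prod_{i\in R}p_i$. These spaces increase. Their union is dense, because polynomials are dense in $L^2$ of the finite measure $(\prod_{i\in R}p_i^2)\sigma_S$. Thus every $u\in L^2(\sigma_S)$ is the sum of its orthogonal projections $u_k$ on the spaces $W_k=V_k\ominus V_{k-1}$.

The following lemma is known when $R$ is empty [7], and the usual triangularity argument extends to the other faces.

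LEMMA 1. *For $u\in L^2(\sigma_S)$ and $n\ge0$,*

$$\sum_{x\in\mathscr X^n_S}\frac{\langle u,p^x\rangle^2}{B(x)}=\sum_{k=0}^n\lambda_{n,k}\|u_k\|^2 .$$

PROOF. The left side is $\langle u,Mu\rangle$, where $Mu=\sum_{x\in\mathscr X^n_S}\langle u,p^x\rangle p^x/B(x)$. The operator $M$ is symmetric and of finite rank.

Take $u=\prod_{i\in S}p_i^{J_i}$, with $\sum J_i=k$ and $J_i\ge1$ for $i\in R$. If $N_i$ is the number of times $i$ occurs in $x$, the moments of the Dirichlet distribution give

$$\frac{\langle u,p^x\rangle}{B(x)}=\frac{\prod_{i\in S}(\alpha_i+N_i)^{(J_i)}}{(\theta+n)^{(k)}},$$

where $a^{(j)}=a(a+1)\cdots(a+j-1)$. The right side vanishes if $N_i=0$ for some $i\in R$. We may therefore sum over all $x\in S^n$, so $Mu(p)$ is the expectation of the right side when $N$ is multinomial $(n,p)$.

Expand $(\alpha_i+N_i)^{(J_i)}$ in the falling factorials $N_i^{[L]}$, $L\le J_i$. The leading coefficient is one, and for $i\in R$ there is no constant term. The expectation of $\prod N_i^{[L_i]}$ is $n^{[\sum L_i]}\prod p_i^{L_i}$. Hence $Mu-\lambda_{n,k}u\in V_{k-1}$, and by linearity this holds for every $u\in V_k$.

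In particular, $M$ preserves each $V_k$, and by symmetry it preserves each $W_k$. For $u\in W_k$, the vector $Mu-\lambda_{n,k}u$ lies in both $W_k$ and $V_{k-1}$, so it is zero. This completes the proof.

PROPOSITION 1. *If $\mathscr X$ is finite, then* (1) *holds with nonnegative numbers $\nu_0,\nu_1,\dots$ whose sum is at most one.*

PROOF. Let $g_S\ge0$ be the square root of the density, with respect to $\sigma_S$, of the absolutely continuous part of $\Pi$ on $F_S$. The faces are disjoint, so $\sum_S\|g_S\|^2\le1$. Since $m_n(x)\Pi_x=p^x\,\Pi$, formula (5) gives, for $x\in\mathscr X^n_S$,

$$m_n(x)\,\rho^2(\Pi_x,\mathscr D(\alpha_x))=\rho^2\big(p^x\Pi,\ p^x\sigma_S/B(x)\big)=\frac{\langle g_S,p^x\rangle^2}{B(x)}.$$

Sum over $x$ and $S$ and apply Lemma 1. This yields (1) with

$$\nu_k=\sum_S\|(g_S)_k\|^2. \tag{6}$$

The next proposition is needed only in Section 4. On any sample space, put

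$$q_n=\mathscr E(P\mid X_1,\dots,X_n),\qquad r_n=\frac{\alpha_X}{\theta+n},\qquad \varepsilon_n=\mathscr EH(q_n,r_n),$$

and let $m_n^\alpha$ be the marginal law of the sample under the prior $\mathscr D(\alpha)$.

PROPOSITION 2. *If $\mathscr X$ is finite, then for $n\ge1$ and $j\ge0$,*

$$H(m_n,m_n^\alpha)\le\frac{c_n\varepsilon_{n-1}}{\theta},\qquad \Delta_j\le\Big(\liminf_{l\to\infty}l^2\varepsilon_l\Big)\sum_{i>j}\frac1{c_i}. \tag{7}$$

PROOF. For $j<n$, compare the conditional law of $(X_{j+1},\dots,X_n)$ given $x=(X_1,\dots,X_j)$ with the marginal law of a sample of size $n-j$ under $\mathscr D(\alpha_x)$. Let $\Delta_{j,n}$ be the expected value of $H$ between them. Thus $\Delta_{0,n}=H(m_n,m_n^\alpha)$ and $\Delta_{n-1,n}=\varepsilon_{n-1}$.

For each $S$, choose $u_S\in V_n$ such that

$$\langle u_S,p^z\rangle=(m_n(z)B(z))^{1/2}\qquad\text{for all }z\in\mathscr X^n_S.$$

This is possible because the right side depends on $z$ only through its counts, and distinct monomials of degree $n$ are linearly independent on $F_S$. Put $w_k=\lambda_{n,k}\sum_S\|(u_S)_k\|^2$ for $k\le n$. By Lemma 1, $\sum w_k=\sum_zm_n(z)=1$.

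Let $x\in\mathscr X^j_S$. Under $\mathscr D(\alpha_x)$, a sequence $y\in S^{n-j}$ has probability $B(xy)/B(x)$, and other sequences have probability zero. Hence $m_j(x)$ times the squared affinity of the two laws is

$$\frac1{B(x)}\Big(\sum_{y\in S^{n-j}}\langle u_S,p^{xy}\rangle\Big)^2=\frac{\langle u_S,p^x\rangle^2}{B(x)}.$$

By Lemma 1 and (3),

$$1-\Delta_{j,n}=\sum_{k=0}^nw_k\frac{\lambda_{j,k}}{\lambda_{n,k}}=\sum_{k=0}^nw_k\prod_{i=j+1}^n\Big(1-\frac{c_k}{c_i}\Big)_+ .$$

Taking $j=n-1$ gives $c_n\varepsilon_{n-1}=\sum c_kw_k$. Taking $j=0$ gives $\Delta_{0,n}=1-w_0$. Since $c_k\ge\theta$ for $k\ge1$, the first inequality of (7) follows.

For general $j$ the product is at least $1-c_k\sum_{i>j}c_i^{-1}$, so

$$\Delta_{j,n}\le c_n\varepsilon_{n-1}\sum_{i>j}c_i^{-1}.$$

As $n\to\infty$, the affinity of the two laws decreases, by ii°, to that of the laws of the infinite sequences. The latter is at most $\rho(\Pi_x,\mathscr D(\alpha_x))$, since $p$ is the limit of the relative frequencies. Thus $\lim_n\Delta_{j,n}\ge\Delta_j$, which gives the second inequality.

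**3. The spectrum of a prior.** We return to a general sample space. Let $Q_n$ be the joint law of $(X,P)$, and write $m'\otimes\mathscr D$ for the measure $m'(dx)\,\mathscr D(\alpha_x)(dP)$. By iii°,

$$1-\Delta_n=\max_{m'}\rho^2(Q_n,\,m'\otimes\mathscr D). \tag{8}$$

A finite measurable partition $\pi$ of $\mathscr X$ defines a finite problem, in which we record only the cell of each observation and the probabilities of the cells. Its quantities carry the superscript $\pi$. The partitions are directed by refinement.

LEMMA 2. *For each $n$, $\Delta_n^\pi$ increases to $\Delta_n$ as $\pi$ is refined. Also, $\varepsilon_n^\pi\le\varepsilon_n$.*

PROOF. Let $\rho_\pi$ denote affinity on the $\sigma$-field generated by the recorded variables. These $\sigma$-fields increase with $\pi$ and generate the product $\sigma$-field.

By the definition of the Dirichlet process, the image of $m'\otimes\mathscr D$ is a measure of the same form in the finite problem. Hence (8) and ii° give $\Delta_n^\pi\le\Delta_n$. The same argument, applied to the cells of a finer partition, shows that $\Delta_n^\pi$ increases with $\pi$. Applied to the kernels $q_n$ and $r_n$, it gives $\varepsilon^\pi_n\le\varepsilon_n$.

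Let $a=\inf_\pi(1-\Delta_n^\pi)$. It remains to prove $1-\Delta_n\ge a$, and we may assume $a>0$. By iii°, the maximum in the finite problem is attained by the image of a probability measure $v_\pi m_n$, where $v_\pi$ is a function of the cells of $x$ and $0\le v_\pi\le1/a$. The net $(v_\pi)$ has a weak cluster point $v$ in $L^2(m_n)$, with $v\ge0$ and $\int v\,dm_n=1$.

Fix a partition $\tau$. For $\pi$ finer than $\tau$,

$$a^{1/2}\le\rho_\pi(Q_n,v_\pi m_n\otimes\mathscr D)\le\rho_\tau(Q_n,v_\pi m_n\otimes\mathscr D).$$

The last expression equals

$$\sum_C\Big(m_n(C)\int_Cv_\pi\,dm_n\Big)^{1/2}\rho\big(\Pi^\tau_C,\mathscr D(\alpha^\tau_C)\big),$$

where $C$ runs over the finitely many products of $n$ cells of $\tau$. This is a weakly continuous function of $v_\pi$. Therefore $a^{1/2}\le\rho_\tau(Q_n,vm_n\otimes\mathscr D)$. Refining $\tau$ and using ii°, we obtain $a\le\rho^2(Q_n,vm_n\otimes\mathscr D)\le1-\Delta_n$, completing the proof.

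THEOREM 1. *For every prior $\Pi$ there is a unique probability distribution $\nu$ on $\{0,1,\dots,\infty\}$ such that*

$$\mathscr E\,\rho^2\Big(\Pi_X,\ \mathscr D\big(\alpha+\textstyle\sum_1^n\delta_{X_i}\big)\Big)=\displaystyle\sum_{k=0}^n\nu_k\lambda_{n,k}\qquad\text{for all }n\ge0.$$

*Moreover, $\nu_0=\rho^2(\Pi,\mathscr D(\alpha))$.*

PROOF. By Proposition 1, $1-\Delta_n^\pi=\sum_{k\le n}\nu_k^\pi\lambda_{n,k}$. This system is triangular with diagonal entries $\lambda_{n,n}>0$, so $\nu_k^\pi$ is a fixed linear combination of $1-\Delta_0^\pi,\dots,1-\Delta^\pi_k$. By Lemma 2, it converges to a limit $\nu_k$, and these limits satisfy (1). They are nonnegative, and their partial sums are at most one. Put $\nu_\infty=1-\sum_{k<\infty}\nu_k$. Triangularity gives uniqueness, and the case $n=0$ identifies $\nu_0$.

DEFINITION 1. We call $\nu$ the *spectrum* of $\Pi$, and $I=\sum_{k\le\infty}c_k\nu_k$ the *information* of $\Pi$, relative to $\alpha$. Here $\infty\cdot0=0$.

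If $\Pi=\mathscr D(\alpha)$, then $\nu_0=1$, so $\Delta_n=0$ and $\Pi_X=\mathscr D(\alpha_X)$ almost surely. This is Ferguson's theorem. It was not used above, and we use it freely from now on.

The Borel assumption entered Theorem 1 only through (8). On an arbitrary measurable space, one may define $1-\Delta_n$ as the supremum in (8). The same proof then gives (1) and shows that the supremum is attained, so $\Delta_n=0$ still means that $\mathscr D(\alpha_X)$ is a posterior distribution.

THEOREM 2. *For every prior the following hold.*

(i) *The sequence $\Delta_n$ is nonincreasing, with limit $\nu_\infty$. The sequence $(\theta+n)\Delta_n$ is nondecreasing, with limit $I$. In particular* (2) *holds, and*

$$\|\Pi-\mathscr D(\alpha)\|^2\le(1+n/\theta)\,\Delta_n .$$

(ii) *If $\Delta_n=0$ for one $n$, or if $\liminf n\Delta_n=0$, then $\Pi=\mathscr D(\alpha)$.*

(iii) *For $0<s<1$, we have $\Delta_n=O(n^{-s})$ if and only if $\nu\{k:k\ge t\}=O(t^{-2s})$ as $t\to\infty$.*

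PROOF. For finite $k$, $\lambda_{n,k}$ increases to one, which gives the first assertion. Put $t_{n,k}=(\theta+n)(1-\lambda_{n,k})$. By (3) and (4),

$$t_{n,k}-t_{n-1,k}=1-\lambda_{n,k}(1+c_k/n)\ge0 .$$

The product in (4) shows that $t_{n,k}\to c_k$. Also, $t_{n,\infty}=\theta+n$ increases to $c_\infty$. Monotone convergence in (1), together with i°, proves (i), and (ii) follows.

For (iii), (4) gives $1-\lambda_{n,k}\ge\frac12$ when $c_k\ge n$, while $t_{n,k}\le c_k$ gives $1-\lambda_{n,k}\le\min(1,c_k/n)$. Hence

$$\tfrac12\,\nu\{k:c_k\ge n\}\le\Delta_n\le\frac1n\int_0^n\nu\{k:c_k>t\}\,dt.$$

Since $c_k\sim k^2$, the proof is complete.

The next theorem shows that, on spaces such as the real line, formula (1) is the only restriction on the sequence $\Delta_n$.

THEOREM 3. *Suppose that $\alpha(\{z\})=0$ for infinitely many points $z$. Then every probability distribution $\nu$ on $\{0,1,\dots,\infty\}$ is the spectrum of some prior.*

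PROOF. Choose disjoint sets $Z_0,Z_1,\dots,Z_\infty$ of such points, where $Z_k$ has $k$ elements and $Z_\infty$ is countably infinite. Let $Z$ be their union. For finite $k$ put $\gamma_k=2\sum_{z\in Z_k}\delta_z$. Let $\gamma_\infty$ be a finite measure on $Z_\infty$ that charges each of its points.

First consider the prior $\mathscr D(\alpha+\gamma_k)$ with $k$ finite, and a partition in which the points of $Z_k$ are cells. The finite prior lives on the face $S=S_0\cup Z_k$, and $g_S$ is a multiple of $\prod_{z\in Z_k}p_z$. This function belongs to $V_k$, while $V_{k-1}=\{0\}$. By (6) and Lemma 2, the spectrum of $\mathscr D(\alpha+\gamma_k)$ is the unit mass at $k$.

Now let $\Pi=\sum_{k\le\infty}\nu_k\mathscr D(\alpha+\gamma_k)$. Its posterior is $\sum_k\omega_k(X)\mathscr D(\alpha_X+\gamma_k)$, where $\omega_k(X)$ is the posterior probability of the $k$th component.

Let $Z(P)$ be the set of atoms of $P$ in $Z$. Almost surely, each posterior component with $\omega_k(X)>0$ is carried by $\{Z(P)=Z_k\}$. On the other hand, $\mathscr D(\alpha_X)$ is carried by $\{Z(P)=Z\cap\{X_1,\dots,X_n\}\}$. So at most one of these components fails to be singular to $\mathscr D(\alpha_X)$, and its index is finite. Consequently,

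$$\rho^2(\Pi_X,\mathscr D(\alpha_X))=\sum_{k<\infty}\omega_k(X)\,\rho^2(\mathscr D(\alpha_X+\gamma_k),\mathscr D(\alpha_X)).$$

By the preceding paragraph on $\mathscr D(\alpha+\gamma_k)$, the expectation of the $k$th term is $\nu_k\lambda_{n,k}$. This completes the proof.

We now identify the limit $\nu_\infty$. By an *augmentation* of $\mathscr D(\alpha)$ we mean a prior $\Lambda=\int\mathscr D(\alpha_y)\,\eta(dy)$, where $\eta$ is a probability measure on the set $\bigcup_{j\ge0}\mathscr X^j$ of finite sequences. Let $\Lambda_\Pi$ be the augmentation with $\eta=\sum_{j\ge0}2^{-j-1}m_j$.

THEOREM 4. *The number $\nu_\infty$ is the mass of the part of $\Pi$ that is singular to $\Lambda_\Pi$. Furthermore, $\Delta_n\to0$ if and only if $\Pi$ is absolutely continuous with respect to some augmentation of $\mathscr D(\alpha)$.*

PROOF. Let $\Lambda$ be any augmentation, and mark with a superscript the laws computed under the prior $\Lambda$. We first show that

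$$\|Q_n^\Lambda-m_n^\Lambda\otimes\mathscr D\|\to0. \tag{9}$$

By convexity of the norm and bounded convergence, it suffices to treat $\Lambda=\mathscr D(\alpha_y)$. The norm is then the expectation of $\|\mathscr D(\alpha_X+\sum\delta_{y_i})-\mathscr D(\alpha_X)\|$.

If a finite measure $\beta$ has mass $b>0$ at $z$, then $\mathscr D(\beta+\delta_z)$ has density $\beta(\mathscr X)P(\{z\})/b$ with respect to $\mathscr D(\beta)$. This density has variance at most $1/b$, so the two laws are within $b^{-1/2}$ of each other. Under $\mathscr D(\alpha_y)$ each $y_i$ is almost surely an atom of $P$, and so $\alpha_X(\{y_i\})\to\infty$. Adding the $\delta_{y_i}$ one at a time proves (9).

Next we use the martingale argument of [3]. Let $f(P)\ge0$ be bounded, with $f\Lambda\le\Pi$ and $t=\int f\,d\Lambda>0$. Let $f_n(X)$ be the conditional expectation of $f(P)$ given $X$, under $\Lambda$. Since $P$ is almost surely a function of the infinite sample, $f_n(X)\to f(P)$ in $L^1$. Together with (9), this shows that the distance between the probability measures $t^{-1}fQ_n^\Lambda$ and $t^{-1}f_nm_n^\Lambda\otimes\mathscr D$ tends to zero. As $fQ_n^\Lambda\le Q_n$, property i° gives

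$$\liminf_n\rho^2\big(Q_n,\ t^{-1}f_nm_n^\Lambda\otimes\mathscr D\big)\ge t.$$

By (8), $1-\nu_\infty\ge t$. Letting $f$ increase to the density of the absolutely continuous part of $\Pi$, we find that $\nu_\infty$ is at most the mass of the part of $\Pi$ singular to $\Lambda$.

Finally, let $\mathscr N$ be a $\Lambda_\Pi$-null set that carries the part of $\Pi$ singular to $\Lambda_\Pi$. For each $n$, $\mathscr D(\alpha_X)(\mathscr N)=0$ almost surely. The Schwarz inequality then gives $\rho^2(\Pi_X,\mathscr D(\alpha_X))\le1-\Pi_X(\mathscr N)$. Hence $\Delta_n\ge\Pi(\mathscr N)$ for all $n$, and both assertions follow.

Thus the rule can be asymptotically correct for a prior singular to $\mathscr D(\alpha)$. At the other extreme, a prior on continuous distributions has $\nu_\infty=1$, since Dirichlet processes are discrete.

**4. An alternative description of the information.** The number $I$ can be recovered from the Bayes estimates $q_n$ alone. Consider the signed measures

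$$T_n=(\theta+n)(q_n-r_n)=(\theta+n)q_n-\alpha-\textstyle\sum_1^n\delta_{X_i}.$$

Given $X_1,\dots,X_n$, both $q_{n+1}$ and $\delta_{X_{n+1}}$ have expectation $q_n$. Hence $T_n$ is a martingale. Put

$$J_n=\mathscr E\int\Big(\frac{dT_n}{dq_n}\Big)^2dq_n ,$$

with $J_n=\infty$ unless $T_n\ll q_n$ almost surely. We write $\mu(\varphi)$ for $\int\varphi\,d\mu$.

THEOREM 5. *For every prior,*

$$\lim_{n\to\infty}n^2\varepsilon_n=\tfrac14\sup_nJ_n=I ,$$

*whether $I$ is finite or not. For every $n\ge0$,*

$$\frac{\theta\,H(m_{n+1},m^\alpha_{n+1})}{(n+1)(\theta+n)}\ \le\ \varepsilon_n\ \le\ \frac{4I}{(\theta+n)^2}. \tag{10}$$

*In particular, $\liminf n^2\varepsilon_n\ge\theta H(\Pi,\mathscr D(\alpha))$. So $\liminf n^2\varepsilon_n=0$ only if $\Pi=\mathscr D(\alpha)$.*

PROOF. Apply Proposition 2 to a partition $\pi$, replace $\varepsilon^\pi$ by the larger $\varepsilon$, and refine $\pi$. By Lemma 2 and ii°, both inequalities of (7) hold on a general space. The first is the left side of (10). Multiply the second by $j$ and let $j\to\infty$. Since $j\sum_{i>j}c_i^{-1}\to1$, Theorem 2 gives

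$$I\le\liminf n^2\varepsilon_n. \tag{11}$$

We next prove that

$$J_n\le4I. \tag{12}$$

Assume $I<\infty$. Let $Y$ be an additional observation from $P$, so that $Y$ has conditional law $q_n$ given $X_1,\dots,X_n$. Let $\Phi$ be bounded and measurable on $\mathscr X^{n+1}$, and write $\varphi=\Phi(X_1,\dots,X_n,\cdot)$. For $l\ge n$, the martingale property gives $\mathscr ET_n(\varphi)=\mathscr ET_l(\varphi)$.

Condition on $X_1,\dots,X_l$ and put $Z=P(\varphi)-r_l(\varphi)$. Under the true posterior, $Z$ has mean $T_l(\varphi)/(\theta+l)$. Under $\mathscr D(\alpha+\sum_1^l\delta_{X_i})$, it has mean zero and second moment at most $r_l(\varphi^2)/(\theta+l+1)$, by Theorems 3 and 4 of [9, Section 4]. Property iv° and the Schwarz inequality yield

$$|\mathscr ET_n(\varphi)|\le\big[(\theta+l)\Delta_l\big]^{1/2}\Big\{\big[(\theta+l)\mathscr EZ^2\big]^{1/2}+\big[\mathscr Er_l(\varphi^2)\big]^{1/2}\Big\}.$$

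Now $(\theta+l)Z$ differs from $\sum_{i=n+1}^l(P(\varphi)-\varphi(X_i))$ by a quantity bounded uniformly in $l$. Given $P$ and $X_1,\dots,X_n$, the terms of this sum are independent, with mean zero and variance at most $P(\varphi^2)$. Thus $\limsup_l(\theta+l)\mathscr EZ^2\le\mathscr EP(\varphi^2)$. Also $\mathscr Er_l(\varphi^2)\to\mathscr EP(\varphi^2)$. Letting $l\to\infty$, we get

$$|\mathscr ET_n(\varphi)|\le2I^{1/2}\big[\mathscr E\,\Phi(X_1,\dots,X_n,Y)^2\big]^{1/2}.$$

By the Riesz representation theorem, there is a function $U_n$ of $(X_1,\dots,X_n,Y)$ with $\mathscr EU_n^2\le4I$ and

$$\mathscr ET_n(\varphi)=\mathscr E(\Phi U_n)\qquad\text{for all bounded }\Phi. \tag{13}$$

Since $\mathscr A$ is countably generated, (13) says that $U_n(X_1,\dots,X_n,\cdot)=dT_n/dq_n$ almost surely. This proves (12).

Now suppose that $J=\sup J_n<\infty$, and let $U_n$ be the density $dT_n/dq_n$ evaluated at $Y$. Then (13) holds. Because $T_n$ is a martingale, $U_n$ is a martingale with respect to the $\sigma$-fields generated by $(Y,X_1,\dots,X_n)$. It converges almost surely and in $L^2$ to a limit $U$ with $\mathscr EU^2=J$.

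The density of $r_n$ with respect to $q_n$ is $1-U_n/(\theta+n)$. Using $H\le2(1-\rho)$, we find

$$(\theta+n)^2\varepsilon_n\le\mathscr E\,\frac{U_n^2}{\big(1+\sqrt{1-U_n/(\theta+n)}\,\big)^2}. \tag{14}$$

The integrand is at most $U_n^2$, which is uniformly integrable, and it tends to $U^2/4$. Hence $\limsup n^2\varepsilon_n\le J/4$. With (11) and (12), this gives $\lim n^2\varepsilon_n=J/4=I$. The right side of (14) is at most $J_n\le4I$, which gives the right side of (10).

If $J=\infty$, then $I=\infty$ by (12), and $n^2\varepsilon_n\to\infty$ by (11). The last assertions follow from $I\ge\theta\Delta_0$, completing the proof.

The characterization of Regazzini and Lo assumes that $\varepsilon_n=0$ for all $n$. Theorem 5 shows that $\varepsilon_n=o(n^{-2})$ along a subsequence is enough. By (b) below, $o$ cannot be replaced by $O$ unless $\alpha$ is concentrated at one point.

**5. Applications.** In this section $\mathscr E_0$ and $\operatorname{Var}_0$ refer to the model with prior $\mathscr D(\alpha)$.

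(a) *Smooth changes of the prior.* Let $\Pi=g^2\mathscr D(\alpha)$, where $g(P)=G(\xi)\ge0$ and $\xi=(P(f_1),\dots,P(f_l))$. Assume that the $f_i$ are bounded and measurable and that $G$ is continuously differentiable. Bayes' formula gives $1-\Delta_n=\mathscr E_0[\mathscr E_0(g\mid X)^2]$, that is,

$$\Delta_n=\mathscr E_0\operatorname{Var}_0(g\mid X).$$

Let $\bar\xi=(r_n(f_1),\dots,r_n(f_l))$. Since $\mathscr E_0|\xi-\bar\xi|^4=O(n^{-2})$, the remainder after linearizing $G$ at $\bar\xi$ has mean square $o(1/n)$. The conditional covariance matrix of $\xi$ is that of the $f_i$ under $r_n$, divided by $\theta+n+1$. Letting $n\to\infty$, we obtain

$$I=\mathscr E_0\operatorname{Var}_P\Big(\sum_{i=1}^l\partial_iG(\xi)\,f_i\Big)<\infty. \tag{15}$$

This is the Fleming–Viot energy of $g$; compare [14] and [20]. For all such priors other than $\mathscr D(\alpha)$, the posterior error is asymptotic to $I/n$ and the error of the Bayes estimate to $I/n^2$.

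(b) *Sharpness of the constants.* Suppose $\alpha$ is not concentrated at one point. In (a), take $g=P(f)$, where $f\ge0$ is bounded, has variance $\sigma^2>0$ under $\alpha/\theta$, and is scaled so that $\mathscr E_0g^2=1$. Then $\Delta_0=\sigma^2/(\theta+1)$, and (15) gives

$$I=\frac{\theta\sigma^2}{\theta+1}=\theta\Delta_0>0.$$

Both inequalities in (2) are therefore equalities for every $n$.

(c) *An overlooked atom.* Let $\alpha(\{z\})=0$ and $\Pi=\mathscr D(\alpha+t\delta_z)$ with $t>0$. This prior is singular to $\mathscr D(\alpha)$. Here $T_n=t(\delta_z-q_n)$, so

$$J_n=t^2\,\mathscr E\big(1/q_n(\{z\})-1\big).$$

The martingale $q_n(\{z\})$ converges to $P(\{z\})$, which has the Beta distribution with parameters $t$ and $\theta$. Jensen's inequality and Fatou's lemma give $\sup J_n=t^2\,\mathscr E(1/P(\{z\})-1)$. By Theorem 5,

$$I=\frac{\theta t^2}{4(t-1)}\quad\text{for }t>1,\qquad I=\infty\quad\text{for }t\le1 .$$

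So the rule has error of order $1/n$ exactly when $t>1$. The smallest value, $I=\theta$, occurs at $t=2$, where (2) is again an equality.

(d) *Estimation of a mean and of a distribution function.* Let $0\le f\le1$ be measurable, and suppose $P(f)$ is to be estimated with squared error loss under an arbitrary prior $\Pi$. Ferguson's estimate is $r_n(f)$, and its Bayes risk exceeds the minimum by $\mathscr E(q_n(f)-r_n(f))^2$. Since $T_n$ has total mass zero, the Schwarz inequality and (12) give

$$\mathscr E\big(q_n(f)-r_n(f)\big)^2=\frac{\mathscr E\,T_n(f-\frac12)^2}{(\theta+n)^2}\le\frac{I}{(\theta+n)^2}.$$

On the real line, take $f$ to be the indicator of $(-\infty,t]$ and integrate over $t$ against a finite weight measure $W$. Under the loss $\int(F-\hat F)^2\,dW$, Ferguson's estimate of the distribution function is then within $I\,W(\mathbb R)/(\theta+n)^2$ of the minimum Bayes risk, for every prior and every sample size.
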